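\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\hV}{\widehat V}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\piunif}{\pi_{\mathrm{unif}}}
\newcommand{\Regret}{\mathrm{Regret}(K)}
\newcommand{\Violation}{\mathrm{Violation}(K)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A Short Analysis of Primal-Dual Policy Optimization for\\
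Linear CMDPs with Adversarial Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Bae, and Lee showed that primal-dual policy optimization with periodic policy mixing has $\tO(K^{3/4})$ regret and constraint violation over $K$ episodes of a linear constrained Markov decision process (CMDP) with adversarial losses and stochastic costs. We give a short proof of their theorem, for the same algorithm with the same parameters. The optimization part rests on one potential inequality. Summing it bounds the regret, and reading it at a maximum of the potential bounds the dual variable. The statistical part rests on the fact that policy mixing is nonexpansive in Hilbert's projective metric. Apart from two textbook facts, the only result we quote is the self-normalized bound for martingales. The proof also removes the Slater constant from the regret bound and saves a factor of the horizon in the Slater term of the violation bound.
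\end{abstract}

\section{Introduction}

In safe reinforcement learning, an agent must learn to incur little loss while keeping its expected cost within a budget. The usual model is the constrained Markov decision process (CMDP) \citep{altman}. \citet{qiu} allowed adversarial losses in tabular CMDPs, and \citet{ghosh} handled large state spaces through linear structure when the losses are stochastic.

\citet{source} were the first to treat both features together. Their algorithm combines the contracted features of \citet{cassel} with periodic policy mixing and a regularized dual update, and it achieves $\tO(K^{3/4})$ regret and violation. Their proof is long. It includes a covering argument with an exponentially large Lipschitz constant, a nested induction for the good event, a Lyapunov drift analysis along a subsequence of episodes, and separate regret analyses of the primal and dual updates.

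More recently, \citet{rateopt} obtained the better rate $\tO(\sqrt K)$, without the Slater condition, for a different algorithm. They avoid mixing by introducing adaptive Follow-the-Regularized-Leader (FTRL), an exponential Lyapunov function, an adaptive dual regularizer, and dual clipping. Both routes to a sublinear guarantee are therefore involved, which leads to our question:
\begin{center}
\emph{Does the original algorithm, with its constant step sizes, admit an elementary analysis?}
\end{center}

\paragraph{Main Contributions} We show that it does, by reproving Theorem~1 of \citet{source} without using any of their lemmas.
\begin{itemize}
\item One inequality for a primal-dual potential (Lemma~\ref{lem:potential}) replaces the drift lemma, the mirror descent lemma, and the dual regret lemma. The bound on the dual variable follows from it in a few lines.
\item We construct one finite set that approximates the value estimates on every run (Lemma~\ref{lem:cover}). The good event then needs no induction over episodes and no clipping.
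\item The bounds improve slightly. The regret terms $H^6K^{1/4}/\gamma^2$ and $dH^6/\gamma^2$ disappear, and the violation term $dH^5K^{3/4}/\gamma$ becomes $dH^4K^{3/4}/\gamma$.
\end{itemize}
Appendix~\ref{app:related} records the origin of the ideas we borrow.

\section{Problem Setting}

\paragraph{Finite-Horizon Adversarial CMDP} We work in the model of \citet{source}. It has finite state and action spaces $\calS$ and $\calA$, a horizon $H$, an initial state $s_1$, unknown kernels $\bbP_h$, and a budget $b\in[0,H]$. In episode $k\in[K]$, an adversary picks losses $f_h^k:\calS\times\calA\to[0,1]$. Costs $g_h^k:\calS\times\calA\to[0,1]$ with means $g_h$ are drawn afresh from a fixed distribution. The agent fixes a policy $\hpi^k$ based on the earlier episodes and follows it along a trajectory $(s_h^k,a_h^k)_h$. It observes the losses in full, and the costs only along this trajectory.

Let $\bbE_\pi$ be the expectation over a fresh trajectory of $\pi$ from $s_1$, with everything else held fixed. Write $V_\ell^\pi=\bbE_\pi\sum_{h=1}^H\ell_h(s_h,a_h)$ and $\bbP_hV(s,a)=\sum_{s'}\bbP_h(s'|s,a)V(s')$. Let $\pi^*$ minimize $\sum_kV_{f^k}^\pi$ subject to $V_g^\pi\le b$, and set
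\[
\Regret=\sum_{k=1}^K\big(V_{f^k}^{\hpi^k}-V_{f^k}^{\pi^*}\big),\qquad
\Violation=\Big[\sum_{k=1}^K\big(V_g^{\hpi^k}-b\big)\Big]_+ .
\]

\paragraph{Linear CMDP} For a known map $\phi:\calS\times\calA\to\bbR^d$ with $\|\phi\|_2\le1$, we have $\bbP_h(s'|\cdot,\cdot)=\phi^\top\psi_h(s')$, $f_h^k=\phi^\top\theta_{f,h}^k$, and $g_h=\phi^\top\theta_{g,h}$. The vectors $\theta_{f,h}^k$, $\theta_{g,h}$, and $\sum_{s'}|\psi_h(s')|$ (absolute values taken entrywise) have Euclidean norm at most $\sqrt d$.

\begin{assumption}[Slater Condition]\label{ass:slater}
Some policy $\bar\pi$ satisfies $V_g^{\bar\pi}\le b-\gamma$ with $\gamma>0$. In particular, $\gamma\le H$.
\end{assumption}

\section{Challenges and Techniques}

\paragraph{Technique 1: One Potential} The error of a policy optimization step grows like $Y_k^2$, where $Y_k$ is the dual variable. For this reason, \citet{source} bound $Y_k$ first and then insert that bound into the primal and dual regrets. We observe that their dual regularizer already cancels this error, as the regularizer of \citet{mahdavi} does in convex optimization. Let $\Phi_k$ be the sum of a multiple of $Y_k^2$ and a cross-entropy between a comparator $\pi$ and $\hpi^k$. Adding the primal and dual steps gives
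\[
(\text{estimated regret against }\pi)+Y_k\,(b-V_g^\pi)\le\Phi_k-\Phi_{k+1}+3H^2K^{-1/4}.
\]
For $\pi=\pi^*$, this telescopes to the regret bound. For $\pi=\bar\pi$, it shows that $\Phi_k$ decreases whenever $Y_k$ is large. Hence the dual variable is small when $\Phi_k$ peaks, and this bounds the peak.

\paragraph{Technique 2: Mixing Is Nonexpansive} In the $\ell_1$ recursion of \citet{source}, every mixing step multiplies the Lipschitz constant of the policy by $8|\calA|/\theta$, where $\theta$ is the mixing weight. We compare policies in Hilbert's projective metric instead. Mixing does not increase this metric, and an exponential update changes it additively. Parameter errors therefore just add up.

\paragraph{Technique 3: A Cover for Every Run} Concentration requires bounded parameters, while good bounds on the parameters require concentration. \citet{source} break this circle with a proxy event and a joint induction on the policies, estimates, and dual variables. We use only the deterministic bound $K^{6H}$ on the parameters. This costs a factor of $H$ in the logarithm of the covering number. The algorithm's bonus absorbs that factor, because the theorem is trivial unless $K^{1/4}\ge dH^2$.

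\section{Algorithm}

Algorithm~\ref{alg} is Algorithm~1 of \citet{source}, with their contracted feature written as $\rho_h^k\phi$. As they do, we take $m=K^{1/4}$ to be an integer. Put $\phi_h^k=\phi(s_h^k,a_h^k)$, $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$, and $\sigma(x)=1/(1+\exp(-x))$. With $L=\log(5H^2K^2|\calA|/\delta)$, the parameters are
\begin{gather*}
\alpha=\frac1{Hm^3},\qquad \eta=\frac1{H^2m^3},\qquad \theta=\frac1K,\\
\beta_b=2\sqrt{2d\log(6KH/\delta)}+50(m+1)dH\sqrt L,\qquad \beta_w=4\beta_b\log K .
\end{gather*}

\begin{algorithm}[ht]
\caption{Primal-dual policy optimization \citep{source}}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
  \If{$k=1$ or $\det\Lambda_h^k\ge2\det\Lambda_h^{k_e}$ for some $h$}
    \State Start the next epoch $e$, and set $k_e\gets k$, $\hpi^k\gets\piunif$, $Y_k\gets0$
  \EndIf
  \State Play $\hpi^k$, observe $\theta_{f,h}^k$ and $g_h^k(s_h^k,a_h^k)$ for all $h$, and set $\hV_{f,H+1}^k=\hV_{g,H+1}^k=0$
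  \For{$h=H,\dots,1$}
    \State $u_h^k\gets\|\phi\|_{(\Lambda_h^{k_e})^{-1}}$ and $\rho_h^k\gets\sigma(\log K-\beta_wu_h^k)$ \Comment{functions of $(s,a)$}
    \State $w_{f,h}^k\gets\theta_{f,h}^k+(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\,\hV_{f,h+1}^k(s_{h+1}^\tau)$
    \State $w_{g,h}^k\gets(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\big(g_h^\tau(s_h^\tau,a_h^\tau)+\hV_{g,h+1}^k(s_{h+1}^\tau)\big)$
    \State $\hQ_{\ell,h}^k\gets\rho_h^k\,(\phi^\top w_{\ell,h}^k-\beta_bu_h^k)$ and $\hV_{\ell,h}^k(s)\gets\langle\hpi_h^k(\cdot|s),\hQ_{\ell,h}^k(s,\cdot)\rangle$ for $\ell=f,g$
    \State $\widetilde\pi_h^k\gets(1-\theta)\hpi_h^k+\theta\piunif$ if $m^3$ divides $k-k_e$, and $\widetilde\pi_h^k\gets\hpi_h^k$ otherwise
    \State $\hpi_h^{k+1}(\cdot|s)\propto\widetilde\pi_h^k(\cdot|s)\exp\big(-\alpha(\hQ_{f,h}^k+Y_k\hQ_{g,h}^k)(s,\cdot)\big)$
  \EndFor
  \State $Y_{k+1}\gets\big[Y_k+\eta(\hV_{g,1}^k(s_1)-b-r_k)\big]_+$, where $r_k=4\alpha H^3(1+Y_k)+4\theta H^2$
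\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Comparison of Analyses}

The only earlier analysis of Algorithm~\ref{alg} that we know is the original one, which quotes fifteen lemmas in addition to its own. Ours consists of five lemmas and the three standard facts in Appendix~\ref{app:aux}.

The theorem of \citet{rateopt} concerns their own algorithm with fully observed constraints, and they remark that it can be adapted to bandit costs. We do not match their rate. Like ours, their proof needs a covering argument and an analysis of contracted value estimates. It also needs a regret bound for adaptive FTRL, a drift bound for the exponential Lyapunov function, control of the adaptive regularizer, and a proof that the clipping is inactive. The corresponding part of our proof is Appendix~\ref{app:potential}, which uses Hoeffding's lemma and the expansion of a square.

\subsection{Main Result}

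\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:slater} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\begin{align*}
\Regret&=\tO\Big(\sqrt{d^3H^4}\,K^{3/4}+dH^3K^{3/4}+d^3H^4K^{1/2}\Big),\\
\Violation&=\tO\Big(\frac{dH^4}{\gamma}K^{3/4}+\sqrt{d^3H^4}\,K^{3/4}+d^3H^4K^{1/2}\Big),
\end{align*}
where $\tO$ hides absolute constants and powers of $L$.
\end{theorem}

Each term is at most the corresponding term in Theorem~1 of \citet{source}, so their theorem follows.

\section{Analysis}\label{sec:analysis}

This section states the five lemmas. Appendices~\ref{app:cover}--\ref{app:final} prove them and deduce the theorem.

\paragraph{Preliminaries} Regret and violation never exceed $HK=HmK^{3/4}$. If $m<100dH^2L$, this is $\tO(dH^3K^{3/4})$, and the theorem holds because $\gamma\le H$. From now on we assume
\begin{equation}\label{eq:regime}
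m\ge100\,dH^2L .
\end{equation}
Then $50mdH\le\beta_b\le103mdH\sqrt L$. Since $2\log K\le L$, we also have $2\beta_b\le\beta_w\le K$.

The functions $u=u_h^k\le1$ and $\rho=\rho_h^k=1/(1+K^{4\beta_bu-1})$ do not change within an epoch. They satisfy
\begin{equation}\label{eq:rho}
2\beta_b\rho u\le1,\qquad 1-\rho\le K^{-1/2}+64\beta_b^2u^2 .
\end{equation}
The first inequality is clear if $2\beta_bu\le1$, and otherwise $\rho\le1/K\le1/(2\beta_b)$. The second is clear if $8\beta_bu\ge1$, and otherwise $1-\rho\le K^{4\beta_bu-1}\le K^{-1/2}$.

Let $N$ be the number of epochs, let $k_{N+1}=K+1$, and let $K_e=\{k_e,\dots,k_{e+1}-1\}$. Each epoch but the last at least doubles $\prod_h\det\Lambda_h^k$, which lies in $[1,(K+1)^{dH}]$. Hence $N\le2dHL$. We abbreviate $\hV_\ell^k=\hV_{\ell,1}^k(s_1)$. In statements about episode $k$, the symbols $\ell_h$ and $V_\ell^\pi$ refer to $f^k$ when $\ell=f$, and to the mean cost when $\ell=g$.

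\paragraph{Good Event} The first lemma involves no probability. The second follows from it by a union bound and an induction on $h$.

\begin{lemma}\label{lem:cover}
There is a deterministic set $\calC$ of functions $\calS\to\bbR$ with $\log|\calC|\le m^2$ such that, on every run, each $\hV_{\ell,h}^k$ is within $1/K$ of a member of $\calC$ in the supremum norm.
\end{lemma}

\begin{lemma}\label{lem:good}
There is an event $E_g$ of probability at least $1-\delta/2$ on which, for all $k,h,\ell$ and at all $(s,a)$,
\begin{equation}\label{eq:good}
|\hQ_{\ell,h}^k|\le2(H-h+1),\qquad
0\le\rho_h^k\,\big(\ell_h+\bbP_h\hV_{\ell,h+1}^k\big)-\hQ_{\ell,h}^k\le2\beta_b\rho_h^ku_h^k .
\end{equation}
\end{lemma}

\paragraph{Potential Inequality} Fix an epoch $e$. Whenever an epoch is fixed, $\hpi^{k_{e+1}}$ and $Y_{k_{e+1}}$ denote the outputs of its last update, before the reset. Along a trajectory, let $W_h=\prod_{j<h}\rho_j^{k_e}(s_j,a_j)\in[0,1]$. For a policy $\pi$ and $k_e\le k\le k_{e+1}$, define
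\[
C_k=\bbE_\pi\sum_{h=1}^HW_h\log\frac1{\hpi_h^k(a_h|s_h)}\ \ge0,\qquad
\Phi_k=\frac{Y_k^2}{2\eta}+\frac{C_k}\alpha .
\]

\begin{lemma}\label{lem:potential}
On $E_g$, for every policy $\pi$ and every $k\in K_e$,
\[
\hV_f^k-V_{f^k}^\pi+Y_k\,(b-V_g^\pi)\le\Phi_k-\Phi_{k+1}+3H^2/m .
\]
\end{lemma}

\paragraph{Dual Variable Bound} The next lemma is the only one that uses the Slater condition, and it is needed only for the violation.

\begin{lemma}\label{lem:dual}
On $E_g$, every epoch satisfies $\max_{k_e\le k\le k_{e+1}}Y_k=\mathcal O(H/\gamma+\sqrt L)$.
\end{lemma}

Finally, we split both metrics into an estimation error and an optimization error:
\begin{equation}\label{eq:split}
\begin{aligned}
\Regret&=\underbrace{\textstyle\sum_k(V_{f^k}^{\hpi^k}-\hV_f^k)}_{\text{(I)}}+\underbrace{\textstyle\sum_k(\hV_f^k-V_{f^k}^{\pi^*})}_{\text{(II)}},\\
\Violation&=\Big[\underbrace{\textstyle\sum_k(V_g^{\hpi^k}-\hV_g^k)}_{\text{(III)}}+\underbrace{\textstyle\sum_k(\hV_g^k-b)}_{\text{(IV)}}\Big]_+ .
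\end{aligned}
\end{equation}
Lemma~\ref{lem:potential} controls (II), and Lemma~\ref{lem:dual} controls (IV). Terms (I) and (III) are the usual cost of optimism.

\begin{lemma}\label{lem:bias}
With probability at least $1-\delta$, the event $E_g$ holds and both \textup{(I)} and \textup{(III)} are at most $\tO(\sqrt{d^3H^4}\,K^{3/4}+d^3H^4K^{1/2})$.
\end{lemma}

\section{Conclusion}

The guarantee of \citet{source} follows from one potential inequality, one nonexpansiveness property, and standard least-squares estimates. The proof also separates the roles of the algorithm's components. The dual regularizer alone makes the regret independent of the size of the dual variable, while mixing and the Slater condition serve only to bound the violation. It would be interesting to have an equally short proof of the $\tO(\sqrt K)$ rate of \citet{rateopt}.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
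\bibitem[Altman(1999)]{altman} E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem[Atar and Zeitouni(1997)]{atar} R.~Atar and O.~Zeitouni. Exponential stability for nonlinear filtering. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33(6):697--725, 1997.
\bibitem[Birkhoff(1957)]{birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85:219--227, 1957.
\bibitem[Cassel and Rosenberg(2024)]{cassel} A.~Cassel and A.~Rosenberg. Warm-up free policy optimization: Improved regret in linear Markov decision processes. \emph{NeurIPS}, 2024. arXiv:2407.03065.
\bibitem[Castiglioni et~al.(2023)]{castiglioni} M.~Castiglioni, A.~Celli, and C.~Kroer. Online learning under budget and ROI constraints via weak adaptivity. arXiv:2302.01203, 2023.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
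\bibitem[Ghosh et~al.(2022)]{ghosh} A.~Ghosh, X.~Zhou, and N.~Shroff. Provably efficient model-free constrained RL with linear function approximation. \emph{NeurIPS}, 2022.
\bibitem[Herbster and Warmuth(1998)]{herbster} M.~Herbster and M.~Warmuth. Tracking the best expert. \emph{Machine Learning}, 32:151--178, 1998.
\bibitem[Jin et~al.(2020)]{jin} C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem[Le~Gland and Oudjane(2004)]{legland} F.~Le~Gland and N.~Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. \emph{Ann. Appl. Probab.}, 14(1):144--187, 2004.
\bibitem[Mahdavi et~al.(2012)]{mahdavi} M.~Mahdavi, R.~Jin, and T.~Yang. Trading regret for efficiency: Online convex optimization with long term constraints. \emph{JMLR}, 13, 2012. arXiv:1111.6082.
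\bibitem[Qiu et~al.(2020)]{qiu} S.~Qiu, X.~Wei, Z.~Yang, J.~Ye, and Z.~Wang. Upper confidence primal-dual reinforcement learning for CMDP with adversarial loss. \emph{NeurIPS}, 2020.
\bibitem[Shani et~al.(2020)]{shani} L.~Shani, Y.~Efroni, A.~Rosenberg, and S.~Mannor. Optimistic policy optimization with bandit feedback. \emph{ICML}, 2020.
\bibitem[Wei et~al.(2020)]{wei} X.~Wei, H.~Yu, and M.~J. Neely. Online primal-dual mirror descent under stochastic constraints. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2020. arXiv:1908.00305.
\bibitem[Yu et~al.(2017)]{yuneely} H.~Yu, M.~J. Neely, and X.~Wei. Online convex optimization with stochastic constraints. \emph{NeurIPS}, 2017. arXiv:1708.03741.
\bibitem[Yu et~al.(2026a)]{source} K.~Yu, S.~Bae, and D.~Lee. Primal-dual policy optimization for linear CMDPs with adversarial losses. \emph{ICLR}, 2026. arXiv:2605.11535.
\bibitem[Yu et~al.(2026b)]{mixture} K.~Yu, S.~Bae, and D.~Lee. Near-optimal primal-dual algorithm for learning linear mixture CMDPs with adversarial rewards. arXiv:2603.27884, 2026.
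\bibitem[Yu et~al.(2026c)]{coco} K.~Yu, J.~Lee, and D.~Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
\bibitem[Yu et~al.(2026d)]{rateopt} K.~Yu, H.~Wei, and D.~Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Constrained Online Learning} Using a dual regularizer to offset the dual variable in the primal regret goes back to \citet{mahdavi}. Adaptive versions of this idea drive the analyses of \citet{coco} and \citet{rateopt}, which also bound the regret and a Lyapunov function together. Lemma~\ref{lem:potential} shows that the fixed regularizer of Algorithm~\ref{alg} has the same effect. In \citet{source,mixture}, regularizers of this form serve a drift analysis instead. Negative drift from a Slater point, and mixing as a way to keep the entropy terms bounded, come from \citet{yuneely} and \citet{wei}, respectively. \citet{castiglioni} give a related bound on multipliers.

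\paragraph{Linear MDPs} Concentration through a cover of the value class is due to \citet{jin}, and the parameterization of policies by blocks is from \citet{source}. We take from \citet{cassel} the induction that bounds the contracted estimates and the outline of Lemma~\ref{lem:bias}. The weights $W_h$ encode their contracted MDP. Our telescoping sums over $h$ are instances of the value difference lemma \citep{shani}.

\paragraph{Hilbert's Metric} Mixing combined with exponential weights is the fixed-share update of \citet{herbster}, which has the form of a filtering recursion. Positive linear maps are nonexpansive in Hilbert's metric \citep{birkhoff}, and this is a standard tool for the stability of filters \citep{atar,legland}. We prove the special case that we need.

\section{Covering Number}\label{app:cover}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
\textbf{Step 1: Nonexpansiveness.} For $q\in\bbR^{\calA}$ and a distribution $p$ on $\calA$, let $T_qp$ be the distribution proportional to $((1-\theta)p+\theta\piunif)\exp(q)$. For positive distributions $p,p'$, let $x$ and $y$ be the smallest and largest values of $p/p'$, and put $\dist(p,p')=\log(y/x)$. We claim that
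\begin{equation}\label{eq:hilbert}
\dist(T_qp,T_{q'}p')\le\dist(p,p')+2\|q-q'\|_\infty,\qquad \|p-p'\|_1\le2\dist(p,p').
\end{equation}
Both distributions sum to one, so $x\le1\le y$. Mixing both with $\piunif$ therefore keeps their ratio in $[x,y]$. The exponential factors move each log-ratio by at most $\|q-q'\|_\infty$, and normalization moves all log-ratios equally. This proves the first inequality. For the second, $\|p-p'\|_1=2\sum_a[p'(a)-p(a)]_+\le2(1-x)\le2\log(1/x)$.

\textbf{Step 2: A class containing all estimates.} Let $R=K^{6H}$. Consider tuples $\omega=(A,z_0,\dots,z_m)$ with $A\in\bbR^{d\times d}$ and $z_i\in\bbR^{d+1}$. Let $\Omega$ be the unit ball of the norm $\|\omega\|=\max\{\|A\|_2,\max_i\|z_i\|_2/R\}$, and define
\[
\chi_A=\sigma(\log K-\beta_w\|A\phi\|_2)\begin{pmatrix}\phi\\ \|A\phi\|_2\end{pmatrix},\qquad
q_i=\chi_A(s,\cdot)^\top z_i,\qquad
V_\omega(s)=\langle T_{q_m}\cdots T_{q_1}\piunif,\,q_0\rangle .
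\]
Let $k\in K_e$ and $h\le H$, and take $A=(\Lambda_h^{k_e})^{-1/2}$. For all $j\in K_e$ we have $\hQ_{\ell,h}^j=\chi_A^\top z_{\ell,h}^j$, where $z_{\ell,h}^j=(w_{\ell,h}^j,-\beta_b)$. The mixing times cut the episodes $k_e,\dots,k-1$ into at most $m$ blocks of length at most $m^3$. A block $J$ acts on the policy as $T_q$, where
\[
q=\chi_A(s,\cdot)^\top z_J,\qquad z_J=-\alpha\sum_{j\in J}\big(z_{f,h}^j+Y_jz_{g,h}^j\big).
\]
Since $T_0\piunif=\piunif$, we may prepend zero vectors to obtain exactly $m$ blocks. Thus $\hV_{\ell,h}^k=V_\omega$ with $z_0=z_{\ell,h}^k$. The function $\hV_{\ell,H+1}^k=0$ corresponds to $\omega=0$.

We check that $\omega\in\Omega$. From $\Lambda_h^j\succeq I$ we get $\|A\|_2\le1$ and
\[
\max\big\{\|z_{\ell,h}^j\|_2,\|\hV_{\ell,h}^j\|_\infty\big\}\le\|w_{\ell,h}^j\|_2+\beta_b\le K\big(2+\|\hV_{\ell,h+1}^j\|_\infty\big).
\]
Iterating over $h$ bounds the left side by $(3K)^H\le K^{2H}$. The dual update then gives $Y_j\le K^{2H+1}$. As $\alpha m^3\le1$, it follows that $\|z_J\|_2\le(1+K^{2H+1})K^{2H}\le R$.

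\textbf{Step 3: Discretization.} Let $\omega,\omega'\in\Omega$ satisfy $\|\omega-\omega'\|\le\epsilon=R^{-3}$. We have $\|\chi_A\|_2\le2$. Since $\sigma$ is $\frac14$-Lipschitz, $\|\chi_A-\chi_{A'}\|_2\le(\beta_w/2+1)\epsilon\le K\epsilon$. Hence $\|q_i\|_\infty\le2R$ and $\|q_i-q_i'\|_\infty\le2KR\epsilon$. By \eqref{eq:hilbert}, the two policies differ by at most $8mKR\epsilon$ in $\ell_1$, so
\[
\|V_\omega-V_{\omega'}\|_\infty\le2KR\epsilon+16mKR^2\epsilon\le K^2/R\le1/K .
\]
Let $\calC$ consist of the functions $V_\omega$ with $\omega$ in an $\epsilon$-net of $\Omega$. The dimension is $d^2+(m+1)(d+1)\le5md$. Fact~\ref{fact:net} and \eqref{eq:regime} give $\log|\calC|\le5md\log(3R^3)\le95mdH\log K\le m^2$.
\end{proof}

\section{Good Event}\label{app:good}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Fix $h$ and $\ell$. Let $\iota=1$ if $\ell=g$ and $\iota=0$ if $\ell=f$. For $V:\calS\to\bbR$, put
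\[
w(V)=\iota\theta_{g,h}+\sum_{s'}\psi_h(s')V(s'),\qquad
\xi_\tau(V)=\iota g_h^\tau(s_h^\tau,a_h^\tau)+V(s_{h+1}^\tau)-(\phi_h^\tau)^\top w(V).
\]
Suppose that $\|V\|_\infty\le2H-1$. Then $\|w(V)\|_2\le2H\sqrt d$. If $V$ is also deterministic, then given the first $\tau-1$ episodes and $(s_h^\tau,a_h^\tau)$, the variable $\xi_\tau(V)$ is a $[-2H,2H]$-valued variable minus its mean. We apply Facts~\ref{fact:hoeffding} and~\ref{fact:self} with $\delta'=\delta/(4H|\calC|)$, and take a union bound over $h$, $\ell$, and all $V\in\calC$ with $\|V\|_\infty\le2H-1$. With probability at least $1-\delta/2$, for all of these and all $k$,
\begin{equation}\label{eq:conc}
\Big\|\sum_{\tau<k}\phi_h^\tau\xi_\tau(V)\Big\|_{(\Lambda_h^k)^{-1}}\le2H\sqrt{dL+2L+2m^2}\le4Hm .
\end{equation}
Let $E_g$ be this event.

On $E_g$, fix $k,\ell$ and argue by downward induction on $h$. The function $V=\hV_{\ell,h+1}^k$ satisfies $\|V\|_\infty\le2(H-h)$, trivially if $h=H$ and by the induction hypothesis otherwise. The definition of $w_{\ell,h}^k$ gives
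\[
\phi^\top w_{\ell,h}^k=\ell_h+\bbP_hV+\phi^\top v,\qquad
v=(\Lambda_h^k)^{-1}\Big(\sum_{\tau<k}\phi_h^\tau\xi_\tau(V)-w(V)\Big).
\]
Lemma~\ref{lem:cover} provides $V'\in\calC$ within $1/K$ of $V$. Then \eqref{eq:conc} applies to $V'$, and $|\xi_\tau(V)-\xi_\tau(V')|\le2/K$. Hence $\|v\|_{\Lambda_h^k}\le4Hm+2+2H\sqrt d\le\beta_b$. Since $\Lambda_h^k\succeq\Lambda_h^{k_e}$, Cauchy--Schwarz gives $|\phi^\top v|\le\beta_bu_h^k$. Therefore
\[
\rho_h^k(\ell_h+\bbP_hV)-\hQ_{\ell,h}^k=\rho_h^k(\beta_bu_h^k-\phi^\top v)\in[0,\,2\beta_b\rho_h^ku_h^k].
\]
By \eqref{eq:rho}, this implies $|\hQ_{\ell,h}^k|\le1+2(H-h)+1$, which completes the induction.
\end{proof}

\section{Potential Analysis}\label{app:potential}

On $E_g$ we have $|\hV_\ell^k|\le2H$. The dual update therefore gives the crude bounds
\begin{equation}\label{eq:crude}
Y_{k+1}\le Y_k+2\eta H,\qquad Y_k\le2\eta HK\le2m,\qquad 0\le r_k\le16H^2/m^2\le1 .
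\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Write $Y=Y_k$ and $B=2H(1+Y)$, and let
\[
Q_h=\hQ_{f,h}^k+Y\hQ_{g,h}^k,\qquad V_h=\hV_{f,h}^k+Y\hV_{g,h}^k,\qquad c_h=f_h^k+Yg_h\ge0 .
\]
By \eqref{eq:good}, $|Q_h|\le B$ and $Q_h\le c_h+\rho_h^k\,\bbP_hV_{h+1}$.

\textbf{Primal step.} Fix $h,s$. Let $q=Q_h(s,\cdot)$, and let $p,\widetilde p,p^+$ be the distributions $\hpi_h^k,\widetilde\pi_h^k,\hpi_h^{k+1}$ at $s$. By Fact~\ref{fact:hoeffding}, every action $a$ satisfies
\[
\log\frac{p^+(a)}{\widetilde p(a)}=-\alpha q(a)-\log\langle\widetilde p,\exp(-\alpha q)\rangle\ge\alpha\big(\langle\widetilde p,q\rangle-q(a)\big)-\frac{\alpha^2B^2}2 .
\]
Whether or not mixing occurs, $\widetilde p\ge(1-\theta)p\ge\exp(-2\theta)p$ and $\langle\widetilde p,q\rangle\ge V_h(s)-2\theta B$. With $\kappa=\alpha B^2/2+2\theta B+2\theta/\alpha$, we obtain
\[
V_h(s)\le c_h(s,a)+\rho_h^k(s,a)\,\bbP_hV_{h+1}(s,a)+\frac1\alpha\log\frac{\hpi_h^{k+1}(a|s)}{\hpi_h^k(a|s)}+\kappa .
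\]
Evaluate this at $(s_h,a_h)$, multiply by $W_h\in[0,1]$, and apply $\bbE_\pi$. The second term on the right becomes $\bbE_\pi[W_{h+1}V_{h+1}(s_{h+1})]$, so the sum over $h$ telescopes:
\begin{equation}\label{eq:primal}
\hV_f^k+Y\hV_g^k\le V_{f^k}^\pi+YV_g^\pi+\frac{C_k-C_{k+1}}\alpha+H\kappa .
\end{equation}

\textbf{Dual step.} By \eqref{eq:crude}, $|\hV_g^k-b-r_k|\le4H$. Squaring the dual update gives
\begin{equation}\label{eq:dualstep}
\frac{Y_{k+1}^2-Y^2}{2\eta}\le Y(\hV_g^k-b)-Yr_k+8\eta H^2 .
\end{equation}

Adding \eqref{eq:primal} and \eqref{eq:dualstep} gives the claimed inequality, with error term
\[
H\kappa-Yr_k+8\eta H^2=2\alpha H^3(1-Y^2)+4\theta H^2+\frac{2\theta H}\alpha+8\eta H^2
\le\frac{2H^2}{m^3}+\frac{4H^2}{m^4}+\frac{2H^2}m+\frac8{m^3}\le\frac{3H^2}m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $\bar Y$ be the maximum in question, and take $\pi=\bar\pi$. Since $\hV_f^k-V_{f^k}^{\bar\pi}\ge-3H$, Lemma~\ref{lem:potential} gives
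\[
\Phi_{k+1}-\Phi_k\le4H-\gamma Y_k .
\]
Let $t\in\{k_e,\dots,k_{e+1}\}$ maximize $\Phi_t$. If $t=k_e$, then $Y_t=0$. Otherwise $\Phi_t\ge\Phi_{t-1}$, which forces $Y_{t-1}\le4H/\gamma$. By \eqref{eq:crude}, $Y_t\le5H/\gamma$ in both cases.

Right after mixing, every action has probability at least $\theta/|\calA|\ge\exp(-L)$. An exponential update multiplies each probability by at least $\exp(-4\alpha H(1+\bar Y))$. The policy $\hpi^t$ is either uniform or at most $m^3=1/(\alpha H)$ updates past a mixing step. Hence $C_t\le H(L+4+4\bar Y)$. Using $\eta H=\alpha$, we get
\[
\bar Y^2\le2\eta\max_k\Phi_k=2\eta\Phi_t\le25H^2/\gamma^2+2L+8+8\bar Y .
\]
Thus $\bar Y\le8+\sqrt{25H^2/\gamma^2+2L+8}$.
\end{proof}

\section{Remaining Proofs for the Analysis}\label{app:final}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $X_k=\frac1H\sum_hu_h^k(s_h^k,a_h^k)^2\in[0,1]$. Its conditional mean given the earlier episodes is $\bar X_k=\frac1H\bbE_{\hpi^k}\sum_hu_h^k(s_h,a_h)^2$. We first bound $U=H\sum_k\bar X_k$.

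Fix $h$ and an epoch $e$. Put $A=(\Lambda_h^{k_e})^{-1/2}$ and $M=A(\Lambda_h^{k_{e+1}}-\Lambda_h^{k_e})A\succeq0$. The ratio $\Gamma=\det(I+M)=\det\Lambda_h^{k_{e+1}}/\det\Lambda_h^{k_e}$ is at most $4$. Indeed, the determinant has not doubled before the last episode of the epoch, and one episode at most doubles it. Hence
\[
\sum_{k\in K_e}u_h^k(s_h^k,a_h^k)^2=\tr M\le\Gamma-1\le\Gamma\log\Gamma\le4\log\Gamma .
\]
Summing over epochs and averaging over $h$ gives $\sum_kX_k\le4d\log(K+1)\le4dL$. Since $\exp(-x)\le1-x/2$ on $[0,1]$, the conditional mean of $\exp(\bar X_k/2-X_k)$ is at most $1$. By Markov's inequality for the product of these variables, $\sum_k\bar X_k\le2\sum_kX_k+2\log(2/\delta)$ with probability at least $1-\delta/2$. In that case $U\le10dHL$.

On $E_g$, inequalities \eqref{eq:good} and \eqref{eq:rho} give
\[
\ell_h+\bbP_h\hV_{\ell,h+1}^k-\hQ_{\ell,h}^k\le2\beta_bu_h^k+2H(1-\rho_h^k)\le2\beta_bu_h^k+128H\beta_b^2(u_h^k)^2+2HK^{-1/2}.
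\]
Evaluated at $(s_h,a_h)$ under $\bbE_{\hpi^k}$ and summed over $h$, the left side telescopes to $V_\ell^{\hpi^k}-\hV_\ell^k$. Summing over $k$ and applying Cauchy--Schwarz, we bound each of (I) and (III) by
\[
2\beta_b\sqrt{KHU}+128H\beta_b^2U+2H^2\sqrt K .
\]
The claim follows from $U\le10dHL$ and $\beta_b\le103K^{1/4}dH\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:bias}, which bounds (I) and (III) in \eqref{eq:split}. Lemma~\ref{lem:potential} holds there for all policies at once, so we may take $\pi=\pi^*$ even though $\pi^*$ depends on the losses. We have $Y_k(b-V_g^{\pi^*})\ge0$. In each epoch, the potential starts at no more than $H\log|\calA|/\alpha$ and stays nonnegative. Since $N\le2dHL$,
\[
\text{(II)}\le\frac{NH\log|\calA|}\alpha+\frac{3H^2K}m=(N\log|\calA|+3)H^2K^{3/4}=\tO(dH^3K^{3/4}).
\]
The dual update gives $\hV_g^k-b\le(Y_{k+1}-Y_k)/\eta+r_k$. Summing within each epoch and using Lemma~\ref{lem:dual} and \eqref{eq:crude}, we obtain
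\[
\text{(IV)}\le\frac N\eta\cdot\mathcal O\Big(\frac H\gamma+\sqrt L\Big)+16H^2\sqrt K=\tO\Big(\frac{dH^4}\gamma K^{3/4}\Big).\qedhere
\]
\end{proof}

\section{Auxiliary Facts}\label{app:aux}

\begin{fact}[Volume bound]\label{fact:net}
For $\epsilon\in(0,1]$, the unit ball of a $D$-dimensional normed space contains an $\epsilon$-net of size at most $(3/\epsilon)^D$.
\end{fact}
To see this, take a maximal $\epsilon$-separated subset. The balls of radius $\epsilon/2$ around its points are disjoint and lie in the ball of radius $3/2$.

\begin{fact}[Hoeffding's lemma; see \citealp{cbl}]\label{fact:hoeffding}
If $|X|\le c$, then $\log\bbE\exp(\lambda(X-\bbE X))\le\lambda^2c^2/2$ for all $\lambda\in\bbR$.
\end{fact}

\begin{fact}[Theorem~1 of \citealp{abbasi}]\label{fact:self}
Let $(\calF_\tau)$ be a filtration. Let $x_\tau\in\bbR^d$ be $\calF_{\tau-1}$-measurable, and let $\xi_\tau$ be $\calF_\tau$-measurable with $\bbE[\exp(\lambda\xi_\tau)\mid\calF_{\tau-1}]\le\exp(\lambda^2c^2/2)$ for all $\lambda\in\bbR$. Put $\Lambda_k=I+\sum_{\tau<k}x_\tau x_\tau^\top$. With probability at least $1-\delta'$, for all $k\ge1$,
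\[
\Big\|\sum_{\tau<k}x_\tau\xi_\tau\Big\|_{\Lambda_k^{-1}}^2\le c^2\big(\log\det\Lambda_k+2\log(1/\delta')\big).
\]
\end{fact}

\end{document}
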